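\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\vf}{\varphi}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Matrix valued functions on the Hamming cube]{Sharp concentration on the Hamming cube for Schatten classes and their quotients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider functions on the Hamming cube whose Rademacher gradient is at most $1$ at every point. We prove that their largest mean deviation has order $\log\log d$ in the operator norm of $d\times d$ matrices, order $\log Q$ in the Schatten class $S_Q$, $2\le Q<\infty$, and order $\sqrt Q$ in the worst quotient of $S_Q$ or of $\ell_Q$. We also prove Pisier's inequality in $L^p(S_Q)$, $1\le p\le Q$, with constant $\log Q+7$.
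\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Nonlinear vector valued functions of independent signs have been studied in two ways. One goes through Pisier's inequality and the geometry of the target space, see \cite{Pi}, \cite{T}, \cite{NS}, \cite{IVHV}, \cite{CE}, \cite{BV}. The other is specific to matrices and goes through trace inequalities, see \cite{PMT}, \cite{HT}. Borichev and Volberg \cite{BV} compared the two for matrices, and our question comes from that comparison.

\medskip

Let $\Om_2^n=\{-1,1\}^n$, let $\bE$ be the uniform average, and let $x^{(i)}$ be the point $x$ with its $i$-th sign changed. For $f:\Om_2^n\to E$, where $E$ is a normed space, put
$$
D_if(x)=\frac{f(x)-f(x^{(i)})}2,\qquad
P(f)(x)=\Big(\bE_\delta\Big\|\sum_{i=1}^n\delta_iD_if(x)\Big\|_E^2\Big)^{1/2}.
$$
Here $\delta$ is uniform on $\Om_2^n$. As in \cite{BV}, we call $f$ {\it Lipschitz} if
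\begin{equation}
\label{lip}
P(f)(x)\le1\quad\text{for all }x\in\Om_2^n .
\end{equation}
We study the quantity
$$
\La(E):=\sup\big\{\bE\|f-\bE f\|_E:\ n\ge1,\ f:\Om_2^n\to E\text{ is Lipschitz}\big\}.
$$
A linear Lipschitz function has $\bE\|f-\bE f\|_E\le1$, so $\La(E)$ measures the cost of nonlinearity.

We write $S_Q^d$ for the complex $d\times d$ matrices with the Schatten norm $\|\cdot\|_Q$, and $\|\cdot\|_\infty$ for the operator norm. All spaces are regarded as real. The real diagonal matrices form $\ell_Q^d$, which is both a subspace and a quotient of $S_Q^d$. The letters $c,C$ denote positive universal constants.

\medskip

If $E$ has cotype $Q$ with constant $C(E)$, the main theorem of \cite{BV} says that under \eqref{lip}
\begin{equation}
\label{BV}
\bE e^{\frac1{4e}\|f-\bE f\|_E^2}\le e^{c_0C(E)^2Q^2}.
\end{equation}
This gives $\La(S_Q^d)\le CQ$ and $\La(S_\infty^d)\le C\log d$. Theorem 3.2 of Huang and Tropp \cite{HT} gives the better orders $\sqrt Q$ and $\sqrt{\log d}$. These are sharp for the square function gradient used in \cite{HT}, but only because of linear examples, and \eqref{lip} rules those out.

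So what is the true size of $\La$ for matrices? And is it explained by the convexity and smoothness of the norm? We answer both questions.

\section{Main ideas}
\label{idea}

We split the heat flow on the cube at a small time $\tau$. After time $\tau$, Pisier's argument works in any space and costs $\log(1/\tau)$. The main point is that in $S_Q$ the time before $\tau$ costs only $\sqrt{Q\tau}$. To see this we take the dual function to be positive definite and bound its variation at each point by a matrix entropy. This bound is one-sided, so each edge of the cube has to be shared between its two endpoints.

In a quotient the sharing is no longer available. There we use the total entropy production instead, and a construction from the theory of streaming algorithms shows that the resulting loss is real.

\begin{thm}
\label{main}
Let $2\le Q\le\infty$, $d\ge1$, and $m=\min(Q,\log d)$. Then
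$$
c\log(2+m)\le\La(\ell_Q^d)\le\La(S_Q^d)\le C\log(2+m).
$$
In particular, under \eqref{lip} in the operator norm, for $d\ge8$ and $u\ge0$,
$$
\bP\big\{\|f-\bE f\|_\infty\ge C\log\log d+u\big\}\le e^{-u^2/4},
$$
and the order $\log\log d$ cannot be lowered.
\end{thm}

The lower bound is essentially Talagrand's example \cite[Section 6]{T}. We have not found the upper bound in the literature even for diagonal matrices. It follows from an inequality that needs no Lipschitz assumption. Put
$$
R_p(f)=\Big(\bE_x\bE_\delta\Big\|\sum_{i=1}^n\delta_iD_if(x)\Big\|_E^p\Big)^{1/p}.
$$

\begin{thm}
\label{pisier}
Let $2\le Q<\infty$ and $1\le p\le Q$. For all $n$, $d$ and all $f:\Om_2^n\to S_Q^d$,
$$
\big(\bE\|f-\bE f\|_Q^p\big)^{1/p}\le(\log Q+7)\,R_p(f).
$$
\end{thm}

For these $p$, Proposition 4.2 of \cite{IVHV} gives a constant of order $Q^{3/2}p^{-1/2}$, and for $p=Q$ the order $\sqrt Q$ follows from \cite{HT}. For each fixed $p$, the order $\log Q$ is optimal, by Theorem \ref{main} and Kahane's inequality.

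\begin{thm}
\label{quot}
Let $2\le Q<\infty$. Every quotient $E$ of $S_Q^d$ satisfies $\La(E)\le C\sqrt Q$. There are $d=d(Q)$ and a quotient $E$ of $\ell_Q^d$ with $\La(E)\ge c\sqrt Q$.
\end{thm}

For quotients, \eqref{BV} gives the order $Q$. The results of \cite{HT} do not apply to them directly, since $f$ need not have a Lipschitz lifting.

\begin{rem}
Passing to a quotient does not worsen the moduli of convexity and smoothness, the type constants, or the UMD constant. It also preserves Clarkson's inequality, and with it cotype $Q$ with constant $1$. So by Theorem \ref{quot}, no estimate in terms of these parameters alone can give $\La(\ell_Q^d)=o(\sqrt Q)$ uniformly in $d$.
\end{rem}

\begin{rem}
By Proposition \ref{tails} below, the optimal exponent on the right of \eqref{BV} has order $\log^2Q$ for $S_Q$, order $(\log\log d)^2$ for $S_\infty^d$, and order $Q$ for the worst quotient of $S_Q$. We do not treat the question of \cite{BV} whether $Q^2$ is attained among all spaces of cotype $Q$.
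\end{rem}

\section{Combining the heat flow \cite{Pi} and matrix entropy \cite{CT}}
\label{comb}

Let $\Delta=\sum_iD_i$ and $T_t=e^{-t\Delta}$. Then $T_tg(x)=\bE_\xi\, g(x\xi)$, where the product is coordinatewise and the $\xi_i$ are independent signs with
$$
\bP\{\xi_i=-1\}=\eps:=\frac{1-e^{-t}}2 .
$$
The $D_i$ are commuting self-adjoint projections. Hence, for $y:\Om_2^n\to E^*$,
\begin{equation}
\label{flow}
f-T_\tau f=\int_0^\tau\Delta T_tf\,dt,\qquad
\bE\langle y,\Delta T_tf\rangle=\sum_{i=1}^n\bE\langle D_iT_ty,D_if\rangle .
\end{equation}

\begin{prop}[The argument of Lemma 7.3 of \cite{Pi}]
\label{long}
For any normed space $E$, $1\le p<\infty$ and $\tau>0$,
$$
\|T_\tau f-\bE f\|_{L^p(E)}\le\log(1+1/\tau)\,R_p(f).
$$
\end{prop}

\begin{proof}
Realize $\xi$ as follows: independently for each $i$, put $\xi_i=1$ with probability $e^{-t}$, and $\xi_i=\delta_i$ otherwise. On Walsh functions one checks that $\bE[\delta_i\,y(x\xi)]=(e^t-1)D_iT_ty(x)$. So by \eqref{flow},
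$$
\bE\langle y,\Delta T_tf\rangle=\frac1{e^t-1}\,\bE\Big\langle y(x\xi),\sum_i\delta_iD_if(x)\Big\rangle .
$$
Since $x\xi$ is uniform, H\"older's inequality and duality give
$$
\|\Delta T_tf\|_{L^p(E)}\le\frac{R_p(f)}{e^t-1}.
$$
Finally, $\int_\tau^\infty(e^t-1)^{-1}dt=-\log(1-e^{-\tau})\le\log(1+1/\tau)$.
\end{proof}

In the proofs of the upper bounds we take $2<Q<\infty$. The case $Q=2$ follows by continuity in $Q$. Put
$$
r=\frac Q{Q-1}\in(1,2),\qquad\alpha=2-r\in(0,1).
$$
Then $r(r-1)\ge1/Q$ and $2/Q+\alpha/r=1$. For positive semidefinite $X,U$, H\"older's inequality therefore reads
\begin{equation}
\label{holder}
\tr(XU^\alpha)\le\|X\|_{Q/2}\|U\|_r^\alpha .
\end{equation}
For positive definite $U,V$ consider the Bregman divergence
$$
B(V,U)=\tr\big(V^r-U^r-rU^{r-1}(V-U)\big)\ge0 .
$$
For positive numbers it equals
\begin{equation}
\label{scalar}
b(v,u)=r(r-1)\int_u^v(v-w)w^{r-2}\,dw\ \ge\ \frac{(v-u)^2}{2Q\,(u^\alpha+v^\alpha)} .
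\end{equation}

\begin{prop}[Theorem 2.3 of \cite{CT} with Theorem 1 of \cite{PV}]
\label{convex}
For $1<r\le2$, the function $B$ is jointly convex on pairs of positive definite matrices.
\end{prop}

For a function $g$ on $\Om_2^n$ with positive definite values, and $t>0$, write
$$
h=T_tg,\qquad b_i(x)=B\big(h(x^{(i)}),h(x)\big).
$$

\begin{prop}
\label{entropy}
At every point $x$,
\begin{equation}
\label{local}
\sum_{i=1}^nb_i(x)\le\frac2{\sinh t}\,T_t\big(\|g\|_r^r\big)(x).
\end{equation}
Moreover, $I(t):=\bE\sum_ib_i$ satisfies
\begin{equation}
\label{global}
\int_0^\infty I(t)\,dt\le2\,\bE\|g\|_r^r .
\end{equation}
\end{prop}

\begin{proof}
Fix $x$. Put $G=g(x\xi)$ and $G_i=\bE[G\,|\,\xi_1,\dots,\xi_i]$, so that $G_0=h(x)$. The linear term of $B(G_i,G_{i-1})$ has mean zero. Hence
$$
\sum_i\bE B(G_i,G_{i-1})=\bE\tr G^r-\tr h(x)^r\le T_t(\|g\|_r^r)(x).
$$
Let $G_i^\pm=\bE[G\,|\,\xi_i=\pm1]$. We condition on $\xi_i$ and apply Proposition \ref{convex}. Since $G_{i-1}$ is independent of $\xi_i$,
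$$
\bE B(G_i,G_{i-1})\ge\bE B\big(\bE[G\,|\,\xi_i],h(x)\big)\ge\eps\,B(G_i^-,h(x)).
$$
Now $h(x)=\eps G_i^-+(1-\eps)G_i^+$ and $h(x^{(i)})=(1-\eps)G_i^-+\eps G_i^+$. Thus
$$
h(x^{(i)})=\theta G_i^-+(1-\theta)h(x),\qquad\theta=\frac{1-2\eps}{1-\eps}\in(0,1).
$$
Convexity in the first argument gives $b_i(x)\le\theta B(G_i^-,h(x))$. As $\theta/\eps=2/\sinh t$, this proves \eqref{local}.

For \eqref{global}, average the definition of $b_i$ over $x$:
$$
I(t)=2r\,\bE\tr(h^{r-1}\Delta h)=-2\frac d{dt}\bE\tr h^r .\qedhere
$$
\end{proof}

\begin{rem}
The superadditivity used above is the mechanism behind Nayak's bound for quantum random access codes \cite{N}. For related inequalities for matrix $\Phi$-entropies see \cite{CT}, \cite{WG}. Inequality \eqref{local} plays the part of the reverse local log-Sobolev inequality for diffusions \cite[Section 5.5]{BGL}. The order of the two arguments in $b_i$ matters.
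\end{rem}

The next estimate is in the spirit of the mean value trace inequalities of \cite{PMT}.

\begin{prop}
\label{two}
For Hermitian $A$ and positive definite $U,V$,
$$
|\tr A(V-U)|^2\le2Q\,\min\{B(V,U),B(U,V)\}\,\big(\tr A^2U^\alpha+\tr A^2V^\alpha\big).
$$
\end{prop}

\begin{proof}
Take orthonormal eigenbases, $Ue_k=u_ke_k$ and $Ve'_l=v_le'_l$. Then
\begin{gather*}
\tr A(V-U)=\sum_{k,l}(v_l-u_k)\langle e_k,Ae'_l\rangle\langle e'_l,e_k\rangle,\\
B(V,U)=\sum_{k,l}b(v_l,u_k)\,|\langle e'_l,e_k\rangle|^2 .
\end{gather*}
By \eqref{scalar} and the Cauchy--Schwarz inequality,
$$
|\tr A(V-U)|^2\le2Q\,B(V,U)\sum_{k,l}(u_k^\alpha+v_l^\alpha)|\langle e_k,Ae'_l\rangle|^2 .
$$
The last sum equals $\tr A^2U^\alpha+\tr A^2V^\alpha$. Exchanging $U$ and $V$ gives the other bound.
\end{proof}

It remains to make the dual function positive. The dual of $S_Q^d$ is $S_r^d$, with the pairing $\langle Y,A\rangle=\operatorname{Re}\tr Y^*A$. Put
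$$
\widetilde A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}.
$$
Given $y:\Om_2^n\to S_r^d$ and $\eta>0$, define the positive definite function
\begin{equation}
\label{g}
g=\tfrac12\big(|\widetilde y|+\widetilde y\big)+\eta\,\mathrm{Id}.
\end{equation}
The matrix $|\widetilde y|$ is block diagonal, so $\tr(g(x)\widetilde A)=\langle y(x),A\rangle$ for all $A$. By linearity, with $h=T_tg$,
\begin{equation}
\label{pair}
\langle D_iT_ty(x),A\rangle=\tr\big(\widetilde A\,D_ih(x)\big).
\end{equation}
The positive eigenvalues of $\widetilde y$ are the nonzero singular values of $y$. Hence $\|g(x)\|_r\to\|y(x)\|_r$ as $\eta\to0$.

\subsection{Estimate of $p$-th moments for Schatten classes}
\label{schatten}

For $2\le Q\le\infty$, the square function gradient is
$$
K_Q(f)=\Big\|\Big(\sum_iD_if\,(D_if)^*\Big)^{1/2}\Big\|_Q+\Big\|\Big(\sum_i(D_if)^*D_if\Big)^{1/2}\Big\|_Q .
$$
With $X=\sum_i\delta_iD_if$, the two sums are $\bE_\delta XX^*$ and $\bE_\delta X^*X$. We use the triangle inequality in $S_{Q/2}$, and then Kahane's inequality with the constant $\sqrt2$ from \cite{LO}. This gives, at every point,
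\begin{equation}
\label{KP}
K_Q(f)\le2P(f)\le2\sqrt2\,\bE_\delta\|X\|_Q .
\end{equation}

\begin{thm}
\label{short}
Let $2\le Q<\infty$, $1\le p\le Q$ and $f:\Om_2^n\to S_Q^d$. For $t,\tau>0$,
\begin{align}
\|\Delta T_tf\|_{L^p(S_Q)}&\le2\sqrt{\frac Q{\sinh t}}\;\|K_Q(f)\|_{L^p},\label{short1}\\
\|f-T_\tau f\|_{L^p(S_Q)}&\le4\sqrt{Q\tau}\;\|K_Q(f)\|_{L^p}.\label{short2}
\end{align}
\end{thm}

\begin{proof}
Take $y$ in the unit ball of $L^{p'}(S_r^d)$, where $1/p+1/p'=1$, and let $g$ be as in \eqref{g}. Put $A_i=\widetilde{D_if}$. Then $\|\sum_iA_i^2\|_{Q/2}\le K_Q(f)^2$. By \eqref{flow} and \eqref{pair},
$$
\bE\langle y,\Delta T_tf\rangle=\sum_i\bE\tr(A_iD_ih).
$$
Put $\psi_i=\big(b_i\tr A_i^2h^\alpha\big)^{1/2}$. Since $D_if(x^{(i)})=-D_if(x)$, we have
\begin{equation}
\label{edge}
A_i(x^{(i)})^2=A_i(x)^2 .
\end{equation}
Apply Proposition \ref{two} with $U=h(x)$ and $V=h(x^{(i)})$. Bound the minimum by $b_i(x)$ in front of the first trace, and by $b_i(x^{(i)})$ in front of the second. By \eqref{edge},
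$$
|\tr A_i(x)D_ih(x)|\le\tfrac12\sqrt{2Q}\,\big(\psi_i(x)+\psi_i(x^{(i)})\big).
$$
Averaging over $x$ and using the Cauchy--Schwarz inequality in $i$, we get
$$
\bE\langle y,\Delta T_tf\rangle\le\sqrt{2Q}\;\bE\Big[\Big(\sum_ib_i\Big)^{1/2}\Big(\tr\sum_iA_i^2h^\alpha\Big)^{1/2}\Big].
$$
Let $\gamma=(T_t\|g\|_r^r)^{1/r}$, so that $\|h\|_r\le\gamma$. By \eqref{local}, the first factor is at most $(2/\sinh t)^{1/2}\gamma^{r/2}$. By \eqref{holder}, the second is at most $K_Q(f)\gamma^{\alpha/2}$. Since $r+\alpha=2$,
$$
\bE\langle y,\Delta T_tf\rangle\le2\sqrt{\frac Q{\sinh t}}\;\|K_Q(f)\|_{L^p}\|\gamma\|_{L^{p'}} .
$$
The assumption $p\le Q$ means that $p'\ge r$. So $T_t$ is a contraction on $L^{p'/r}$, and $\|\gamma\|_{L^{p'}}\le\|g\|_{L^{p'}(S_r)}$. Letting $\eta\to0$ proves \eqref{short1}. Integrating and using $\sinh t\ge t$ proves \eqref{short2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pisier}]
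By \eqref{KP}, $\|K_Q(f)\|_{L^p}\le\sqrt8\,R_p(f)$. Add \eqref{short2} and Proposition \ref{long} with $\tau=1/(8Q)$. The resulting constant is $4+\log(1+8Q)\le\log Q+7$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Under \eqref{lip} we have $R_1(f)\le1$. So $\La(S_Q^d)\le\log Q+7$ for finite $Q$, which settles the case $Q\le\log d$. If $Q>\log d$, put $q=\max(2,\log d)$. Then $\|\cdot\|_Q\le\|\cdot\|_q\le e\|\cdot\|_Q$ on $d\times d$ matrices, and hence $\La(S_Q^d)\le e(\log q+7)$.
\end{proof}

\subsection{Estimate for quotients}
\label{quotients}

In a quotient we can lift the derivatives $D_if(x)$ at each point with control of their square function. But the liftings at the two ends of an edge are unrelated, so \eqref{edge} is lost. We need a form of Proposition \ref{two} whose right side has no term $\tr A^2V^\alpha$.

We use three classical facts about positive semidefinite matrices $X,Y$.
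\begin{itemize}
\item If $X\le Y$, then $X^\alpha\le Y^\alpha$ (L\"owner--Heinz).
\item $\|X^\alpha-Y^\alpha\|_{r/\alpha}\le\|X-Y\|_r^\alpha$ (Birman--Koplienko--Solomyak, see \cite[Theorem X.1.3]{Bh}).
\item $\tr X^s+\tr Y^s\le\tr(X+Y)^s$ for $s\ge1$ (McCarthy \cite{Mc}).
\end{itemize}

Put $\la=\sqrt{2Q}$. Then $2\le\la\le2(Q-1)$, and since $r-1=1/(Q-1)$,
\begin{equation}
\label{flat}
s^{r-1}\ge e^{-2}\quad\text{for }e^{-\la}\le s\le1,\qquad\quad
\int_{e^{-\la}}^1\frac{1-s}s\,ds\ge\frac\la2 .
\end{equation}

\begin{prop}
\label{one}
Let $A$ be Hermitian, let $U,V$ be positive definite, and let $B=B(V,U)$. Then
$$
|\tr A(V-U)|\le Ce^\la\big(QB\tr A^2U^\alpha\big)^{1/2}+C\|A\|_Q\Big(\frac{QB}\la\Big)^{1/r}.
$$
\end{prop}

\begin{proof}
Let $N$ be the positive part of $V-e^\la U$. We first show that
\begin{equation}
\label{N}
\|N\|_r^r\le2e^2\,QB/\la .
\end{equation}
Let $u_k,v_k$ be the diagonal entries of $U,V$ in an orthonormal eigenbasis of $V-e^\la U$. The eigenvalues of $N$ are $(v_k-e^\la u_k)_+$. Taking the diagonal is an average of conjugations by diagonal sign matrices. So Proposition \ref{convex} gives $\sum_kb(v_k,u_k)\le B$. If $v\ge e^\la u$, then by \eqref{scalar} and \eqref{flat},
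$$
b(v,u)\ge\frac{v^r}Q\int_{e^{-\la}}^1(1-s)s^{r-2}\,ds\ge\frac{\la v^r}{2e^2Q}.
$$
Summing over the $k$ with $v_k\ge e^\la u_k$ proves \eqref{N}.

Next put $U_s=(1-s)U+sV$ and $\beta(s)=\frac{d^2}{ds^2}\tr U_s^r\ge0$. Taylor's formula gives $B=\int_0^1(1-s)\beta(s)\,ds$. By \eqref{flat}, there is $s\in[e^{-\la},1)$ with
$$
\beta(s)\le\frac{2B}{\la s}.
$$
Fix this $s$. Apply Proposition \ref{two} to $U_s$ and $U_{s'}$, divide by $(s'-s)^2$, and let $s'\to s$. We obtain
$$
|\tr A(V-U)|^2\le2Q\,\beta(s)\tr A^2U_s^\alpha .
$$
Since $V\le e^\la U+N$, we have $U_s\le e^\la U+sN$. The first two facts above and H\"older's inequality give
$$
\tr A^2U_s^\alpha\le\tr A^2(e^\la U+sN)^\alpha\le e^\la\tr A^2U^\alpha+\|A\|_Q^2\,s^\alpha\|N\|_r^\alpha .
$$
Also $s^{-1}\le e^\la$ and $s^{\alpha-1}=s^{1-r}\le e^2$. Altogether,
$$
|\tr A(V-U)|^2\le\frac{4QB}\la\Big[e^{2\la}\tr A^2U^\alpha+e^2\|A\|_Q^2\Big(\frac{2e^2QB}\la\Big)^{\alpha/r}\Big].
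$$
As $1+\alpha/r=2/r$, the proposition follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{quot}]
Let $\pi:S_Q^d\to E$ be the quotient map, and let $f:\Om_2^n\to E$ be Lipschitz. For each $(x,\delta)$ choose a matrix $F(x,\delta)$ with
$$
\pi F(x,\delta)=\sum_i\delta_iD_if(x),\qquad\|F(x,\delta)\|_Q=\|\pi F(x,\delta)\|_E .
$$
Put $F_i(x)=\bE_\delta\,\delta_iF(x,\delta)$, so that $\pi F_i=D_if$. Bessel's inequality gives $\sum_iF_i^*F_i\le\bE_\delta F^*F$ and $\sum_iF_iF_i^*\le\bE_\delta FF^*$. By \eqref{lip}, both sums have norm at most $1$ in $S_{Q/2}$. For $A_i=\widetilde{F_i}$, McCarthy's inequality then gives, at every point,
\begin{equation}
\label{Ai}
\sum_i\|A_i\|_Q^Q\le\Big\|\sum_iA_i^2\Big\|_{Q/2}^{Q/2}\le2 .
\end{equation}

Identify $E^*$ with the annihilator of $\ker\pi$ in $S_r^d$. Let $y$ take values in the unit ball of $E^*$. Define $g$ by \eqref{g}, with $\eta$ so small that $\|g\|_r\le2$ everywhere. Then also $\|h\|_r\le2$. The function $D_iT_ty$ takes values in $E^*$, so by \eqref{flow} and \eqref{pair},
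$$
\bE\langle y,\Delta T_tf\rangle=\sum_i\bE\langle D_iT_ty,F_i\rangle=\sum_i\bE\tr(A_iD_ih).
$$
Apply Proposition \ref{one} with $U=h(x)$ and $V=h(x^{(i)})$, and sum over $i$. For the first terms use the Cauchy--Schwarz inequality, \eqref{holder} and \eqref{Ai}. For the second terms use H\"older's inequality with exponents $Q,r$ and \eqref{Ai}. After Jensen's inequality in $x$ we get
$$
\bE\langle y,\Delta T_tf\rangle\le Ce^\la\big(Q\,I(t)\big)^{1/2}+C\big(Q\,I(t)/\la\big)^{1/r}.
$$
By \eqref{global}, $\int_0^\infty I\le8$. Integrate over $[0,\tau]$ with $\tau=e^{-2\la}$, using H\"older's inequality in $t$, and take the supremum over $y$:
$$
\bE\|f-T_\tau f\|_E\le Ce^\la\sqrt{Q\tau}+C(Q/\la)^{1/r}\le C\sqrt Q .
$$
Proposition \ref{long}, applied in $E$, gives
$$
\bE\|T_\tau f-\bE f\|_E\le\log(1+e^{2\la})\le C\sqrt Q .\qedhere
$$
\end{proof}

\subsection{From the mean to the tails}

This step is not new. It is the Herbst argument for the one-sided gradient, and \cite{BV} uses a version of it for moments.

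\begin{prop}
\label{tails}
Let $E$ be a normed space and let $f:\Om_2^n\to E$ be Lipschitz. Then for $u\ge0$,
$$
\bP\{\|f-\bE f\|_E\ge\La(E)+u\}\le e^{-u^2/4}.
$$
The supremum of $\bE e^{\frac1{4e}\|f-\bE f\|_E^2}$ over all $n$ and all Lipschitz $f$ lies between $e^{\La(E)^2/(4e)}$ and $4e^{\La(E)^2/(2e)}$.
\end{prop}

\begin{proof}
Put $Z=\|f-\bE f\|_E$, and let $y$ be a unit functional that norms $f(x)-\bE f$. Then $D_iZ(x)\le\langle y,D_if(x)\rangle$, so $\sum_i(D_iZ)_+^2\le P(f)^2\le1$. Gross's inequality, in the form of \cite[Proposition 3.5]{BV}, says that
$$
\operatorname{Ent}(\psi^2):=\bE\psi^2\log\frac{\psi^2}{\bE\psi^2}\le4\,\bE\sum_i(D_i\psi)_+^2 .
$$
For $\psi=e^{sZ/2}$ with $s>0$ we have $(D_i\psi)_+\le\frac s2\psi\,(D_iZ)_+$. Hence $\operatorname{Ent}(e^{sZ})\le s^2\bE e^{sZ}$, that is, $\frac d{ds}\big(s^{-1}\log\bE e^{sZ}\big)\le1$. So $\bE e^{s(Z-\bE Z)}\le e^{s^2}$, and the tail bound follows.

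For the upper bound on the exponential moment, use
$$
Z^2\le2\La(E)^2+2(Z-\La(E))_+^2,\qquad\bE e^{\frac1{2e}(Z-\La(E))_+^2}\le\frac1{1-2/e}\le4 .
$$
The lower bound is Jensen's inequality.
\end{proof}

\subsection{Sharpness}
\label{sharp}

One function, measured in two norms, gives both lower bounds. It is a variant of the logarithm of the Hamming distance used in \cite{T}.

Fix $k\ge1$ and put $n=4^k$. Identify $x\in\Om_2^n$ with the set $\{i:x_i=-1\}$, so that multiplication becomes the symmetric difference $\triangle$. Put $\eps_0=0$, and for $1\le j\le k$,
$$
\eps_j=\frac{2^j}n,\qquad
\mu_j=\frac{\eps_j-\eps_{j-1}}{\eps_j(2-\eps_j)}\in\Big[\frac14,1\Big],\qquad
\vf_j(S)=(1-\eps_j)^{|S|}.
$$
For $\delta\in\Om_2^n$ put
$$
a_\delta(S)=\Big(\sum_{i\in S}\delta_i\Big)\sum_{j=1}^k(\eps_j-\eps_{j-1})(1-\eps_j)^{|S|-1}.
$$

\begin{prop}
\label{example}
Let $E$ be a normed space of real functions on $\Om_2^n$ on which all translations act isometrically. Suppose that all $\vf_j$ and all $a_\delta$ lie in the unit ball of $E$, and that $\max|\psi|\le2\|\psi\|_E$ for all $\psi\in E$. Then $\La(E)\ge k/21$.
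\end{prop}

\begin{proof}
Let $\vf=\sum_j\mu_j\vf_j$, and let $f(x)\in E$ be the function $S\mapsto\vf(S\triangle x)$. We have
$$
2D_i\vf_j(S)=\begin{cases}\eps_j(1-\eps_j)^{|S|},&i\notin S,\\-\eps_j(1-\eps_j)^{|S|-1},&i\in S.\end{cases}
$$
By the choice of $\mu_j$, this gives
$$
2\sum_i\delta_iD_i\vf=\Big(\sum_i\delta_i\Big)\sum_j\mu_j\eps_j\vf_j-a_\delta .
$$
The vector $\sum_i\delta_iD_if(x)$ is the translate of $\sum_i\delta_iD_i\vf$ by $x$. Since $\sum_j\eps_j\le2/\sqrt n$, we get $P(f)\le\frac12(2+1)=\frac32$ everywhere.

The vector $\bE f$ is the constant function $\bE\vf$, and $\bE\vf_j=(1-\eps_j/2)^n\le1/e$. Evaluating at $S=x$, we find for every $x$
$$
2\|f(x)-\bE f\|_E\ge\vf(\emptyset)-\bE\vf\ge\frac k4\Big(1-\frac1e\Big)\ge\frac k7 .
$$
So $\frac23f$ is Lipschitz and has mean deviation at least $k/21$.
\end{proof}

Every nonzero space has $\La(E)\ge1$, as $f(x)=x_1v$ shows. So in the two lower bounds we may assume $m\ge4$ and $Q\ge4$, respectively.

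\begin{proof}[End of the proof of Theorem \ref{main}]
Take the largest $k$ with $n=4^k\le m$. Let $E=L^Q(\Om_2^n)$ with the uniform probability measure. It embeds isometrically in $\ell_Q^d$, because $2^n\le d$. Also $\max|\psi|\le2^{n/Q}\|\psi\|_E\le2\|\psi\|_E$. Clearly $|\vf_j|\le1$. For $S\ne\emptyset$, comparison with an integral gives
$$
|a_\delta(S)|\le|S|\int_0^1(1-s)^{|S|-1}ds=1,
$$
and $a_\delta(\emptyset)=0$. Proposition \ref{example} gives the lower bound. The tail estimate follows from the upper bound and Proposition \ref{tails}.
\end{proof}

That norm used all $n$ bits of $S$. But $a_\delta(S)$ is roughly the value of $\delta$ at a random element of $S$, and such an element can be recovered from a random linear sketch of $S$ with only $O(\log^2n)$ bits. This is the $\ell_0$-sampling of streaming algorithms, see \cite{JST}. We need a version whose mean is exactly $a_\delta(S)$.

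\begin{proof}[Proof of the lower bound in Theorem \ref{quot}]
Take the largest $k$ with $2k(k+1)\le Q$. Then $k\ge c\sqrt Q$. Let $n=4^k$, and let $\omega=(\nu,\zeta)$ be uniform on
$$
\Theta=\{1,\dots,n\}^n\times\{-1,1\}^n .
$$
Put $W_0=\emptyset$ and $W_j=\{i:\nu_i\le2^j\}$ for $1\le j\le k$. These sets increase with $j$, and $\bP\{i\in W_j\}=\eps_j$. Fix distinct nonzero vectors $v_1,\dots,v_n\in\mathbf F_2^{2k+1}$. Consider the group $\Gamma=(\mathbf F_2^{2k+1}\times\{-1,1\})^k$ and the homomorphisms $\sigma_\omega:\Om_2^n\to\Gamma$ given by
$$
\sigma_\omega(S)=(s_j,z_j)_{j=1}^k,\qquad s_j=\sum_{i\in S\cap W_j}v_i,\qquad z_j=\prod_{i\in S\cap W_j}\zeta_i .
$$
The space $L^Q(\Theta\times\Gamma)$, with the uniform probability measure, is isometric to some $\ell_Q^d$. On it define
$$
(\pi u)(S)=\bE_\omega\,u(\omega,\sigma_\omega(S)).
$$
Let $E$ be the range of $\pi$ with the quotient norm. We check the assumptions of Proposition \ref{example}.

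The map $u(\omega,\gamma)\mapsto u(\omega,\gamma\,\sigma_\omega(x))$ is an isometry, and it induces translation by $x$ on $E$. Next, $|\Gamma|=2^{2k(k+1)}\le2^Q$, so
$$
|\pi u(S)|^Q\le\bE_\omega\sum_{\gamma\in\Gamma}|u(\omega,\gamma)|^Q\le2^Q\|u\|_{L^Q}^Q .
$$
This gives $\max|\psi|\le2\|\psi\|_E$. For the coordinate function $u=z_j$ we have $\pi u(S)=\bP\{S\cap W_j=\emptyset\}=\vf_j(S)$. Hence $\|\vf_j\|_E\le1$.

Finally, define $u_\delta$ at the point $(\omega,(s_j,z_j)_j)$ as follows. Let $j$ be the first index with $s_j\ne0$. If it exists and $s_j=v_i$ for some $i\in W_j\setminus W_{j-1}$, put $u_\delta=\delta_i\zeta_iz_j$. Otherwise put $u_\delta=0$. Then $|u_\delta|\le1$, and
$$
u_\delta(\omega,\sigma_\omega(S))=\sum_{i,j}\delta_i\zeta_iz_j\,
\mathbf 1\{i\in W_j\setminus W_{j-1},\ s_1=\dots=s_{j-1}=0,\ s_j=v_i\}.
$$
The indicators do not depend on $\zeta$. The mean of $\zeta_iz_j$ over $\zeta$ is $1$ if $S\cap W_j=\{i\}$, and $0$ otherwise. If $S\cap W_j=\{i\}$ and $i\notin W_{j-1}$, then the indicator equals $1$. Therefore
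$$
\pi u_\delta(S)=\sum_{i\in S}\delta_i\sum_{j=1}^k\bP\{i\notin W_{j-1},\ S\cap W_j=\{i\}\}=a_\delta(S).
$$
So $\|a_\delta\|_E\le1$, and Proposition \ref{example} gives $\La(E)\ge k/21$.
\end{proof}

\section{The operator norm. A comparison with \cite{BV} and \cite{HT}}
\label{compare}

Let $d\ge8$. Theorem \ref{pisier} with $Q=\log d$ gives, for every matrix valued $f$ and $1\le p\le\log d$,
$$
\big(\bE\|f-\bE f\|_\infty^p\big)^{1/p}\le e\,(\log\log d+7)\Big(\bE\Big\|\sum_{i=1}^n\delta_iD_if\Big\|_\infty^p\Big)^{1/p}.
$$
Thus any estimate for the norm of a Rademacher matrix series passes to nonlinear functions with the loss of a factor $\log\log d$.

Under \eqref{lip} in the operator norm, Theorem \ref{main} gives for all $p\ge1$
$$
\big(\bE\|f-\bE f\|_\infty^p\big)^{1/p}\le C\big(\log\log d+\sqrt p\big).
$$
Both terms are needed. For the second, take $f=n^{-1/2}\sum_ix_i\,\mathrm{Id}$ with $n$ large. In place of $\log\log d$, the results of \cite{BV} have $\log d$, and those of \cite{HT} have $\sqrt{\log d}$.

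\bigskip

The assumption in \cite{HT} is a bound on $K_\infty(f)$, which is weaker than a bound on $P(f)$. The next estimate uses both gradients.

\begin{thm}
\label{both}
Let $d\ge8$ and let $f:\Om_2^n\to S_\infty^d$ be nonconstant. Put $\rho=\max_xP(f)(x)$ and $\sigma=\max_xK_\infty(f)(x)$. Then
$$
\bE\|f-\bE f\|_\infty\le\rho\Big[11+\log\Big(1+\frac{\sigma^2\log d}{\rho^2}\Big)\Big].
$$
\end{thm}

\begin{proof}
Use \eqref{short2} with $p=1$ and $Q=\log d$, where $K_Q(f)\le e\sigma$. Add Proposition \ref{long} in the operator norm. This gives the bound $4e\sigma\sqrt{\tau\log d}+\rho\log(1+1/\tau)$. Take $\tau=\rho^2/(\sigma^2\log d)$.
\end{proof}

By \eqref{KP} and the noncommutative Khintchine inequality,
$$
\sigma/2\le\rho\le C\sigma\sqrt{\log d}.
$$
Since $\log(1+u^2)\le u$ for $u\ge0$, the bound of Theorem \ref{both} never exceeds $C\sigma\sqrt{\log d}$, which is the order in \cite{HT}. It is of smaller order whenever $\rho=o(\sigma\sqrt{\log d})$. If $\rho$ is comparable to $\sigma$, as in the intrinsically free regime of \cite{BBH}, it is of order $\sigma\log\log d$. On the other hand, \cite{HT} covers many measures besides the uniform measure on the cube, which is the only one treated here.

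\bigskip

For quotients of $S_\infty^d$, Theorem \ref{quot} with $Q=\log d$ gives $\La(E)\le C\sqrt{\log d}$. We do not know whether this is sharp. In the example of Section \ref{sharp}, $\log d$ is much larger than $Q$.

\end{document}
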